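# Second-order bias and bootstrap correction for score estimation of monotone partially linear index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Score estimators based on isotonic regression give $\sqrt n$-consistent estimation and bootstrap inference in the monotone partially linear single index model without a smoothing parameter. This paper finds the second-order cost of the method and shows how to remove it without tuning. We assume bounded covariates, sub-exponential errors, a regular index density, Lipschitz conditional moments, nonsingular moment matrices, and a smooth link with derivative bounded away from zero. We show that roots of the simple score near the true value have an explicit bias term of order $n^{-2/3}$. Unless its coefficient vanishes, the normal approximation has an error of exact order $n^{-1/6}$. The bootstrap with $m=n/v$ draws reproduces the fraction $\{(1+v)^{2/3}-1\}/\sqrt v$ of this bias under every such distribution. The fraction is $2^{2/3}-1$ for the ordinary bootstrap. It equals one at the single ratio $m/n=0.2203\ldots$, where the error falls to at most $n^{-1/3}$, up to logarithms. When the linear covariates are nearly functions of the index, with residual scale at least $n^{-1/4}$, the coverage of ordinary bootstrap intervals can tend to zero while the corrected intervals remain valid. If the error is independent of the covariates given the index, a corrected score yields confidence regions with coverage error at most $n^{-1/2}$, up to logarithms.

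## 1 Introduction

We study inference on the finite dimensional parameters of the monotone partially linear single index (PLSI) model

$$Y=X'\beta_0+\psi_0(Z'\alpha_0)+\epsilon,\qquad E[\epsilon|X,Z]=0,\tag{1}$$

from an i.i.d. sample of size $n$. Here $X\in\mathbb R^k$, $Z\in\mathbb R^d$, $\|\alpha_0\|=1$, and the link $\psi_0$ is unknown and increasing. The case $k=0$ is the monotone single index model, and the case $d=1$ is the monotone partially linear model.

Classical estimators for (1), such as that of Carroll *et al.* (1997), need a bandwidth. Monotonicity makes it possible to use isotonic regression instead. Huang (2002) did so for $d=1$. For an unknown index, Groeneboom and Hendrickx (2018) and Balabdaoui, Groeneboom and Hendrickx (2019) (BGH hereafter) inserted the isotonic fit into a simple score equation; see also Balabdaoui and Groeneboom (2020). Xu and Otsu (2020) (XO hereafter) established asymptotic normality of this estimator in (1). Building on Groeneboom and Hendrickx (2017), they also showed consistency of the bootstrap, so that neither estimation nor inference needs tuning.

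These results are of first order, as is recent theory for other isotonic plug-in estimators (e.g., van der Laan and van der Laan, 2026). However, the role of a bandwidth in a semiparametric estimator is to control second-order terms, and isotonic regression makes this choice implicitly. We therefore ask what the implicit choice costs, and whether the cost can be avoided without bringing a tuning parameter back.

We answer both questions for smooth links with derivative bounded away from zero, under the regularity conditions A1–A5 below and for roots in a fixed small neighborhood of the true value.

1. The estimator has an explicit bias term of order $n^{-2/3}$, which is of order $n^{-1/6}$ in units of its standard error (Theorem 1). The remainder is of order at most $n^{-5/6}$, up to logarithms.
2. The bootstrap reproduces a fraction of this bias that depends only on the resampling ratio (Theorem 2). With $n$ draws, the basic interval retains $41\%$ of the bias and the percentile interval enlarges it by $59\%$. With $0.2203\ldots\times n$ draws, the basic interval removes it.
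3. These expansions are uniform over designs in which the part of $X$ not explained by the index has scale $\varsigma\in[n^{-1/4},1]$; the standardized bias and remainder are then divided by $\varsigma$. If $\varsigma=o(n^{-1/6})$, the coverage of the ordinary bootstrap can tend to zero. The corrected bootstrap is valid on the whole range (Corollary 1).
4. If $\varsigma=1$ and the error is independent of the covariates given the index, a corrected score gives confidence regions with the parametric accuracy $n^{-1/2}$, up to logarithms (Theorem 3).

Two known facts motivate the analysis. The first concerns the gap between a cumulative sum diagram and its convex minorant. For a known one-dimensional argument, Durot and Tocquet (2003) and Kulikov and Lopuhaä (2008) used Brownian embeddings to show that the integrated gap is of order $n^{-2/3}$, with fluctuations of order $n^{-5/6}$. Our Lemma 4 adapts their idea to random weights and to densities that vanish at the boundary. The second is that resampling adds an independent copy of the noise in cube root problems (Abrevaya and Huang, 2005; Kosorok, 2008; Sen, Banerjee and Woodroofe, 2010). There it makes the bootstrap inconsistent, and remedies such as that of Cattaneo, Jansson and Nagasawa (2020) require tuning. Here the effect is averaged over about $n^{1/3}$ blocks and reduces to a known constant.

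The additional difficulties in (1) are the estimated ordering of the data and the dependence between the covariates and the isotonic fit. Entropy bounds for the resulting terms are as large as the bias itself. We control these terms by a convexity argument.

For kernel-based estimators, the bootstrap can capture higher-order terms automatically (Nishiyama and Robinson, 2005; Cattaneo and Jansson, 2018). Our results show that this property does not carry over to isotonic regression. A special sampling fraction is known to restore second-order accuracy when subsampling a mean, where it matches skewness (Wu, 1990). Our correction is closer to extrapolation in the noise variance (Cook and Stefanski, 1994), with an extrapolating function that is known in advance.

Section 2 presents the results, and Section 3 evaluates them in an example. The proofs are in the appendices.

## 2 Main results

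### 2.1 Estimation method

As in XO, write $\alpha=\mathbb S(\gamma)$ for a local parameterization of the unit sphere with Jacobian $\mathbb J(\gamma)$. Let $\theta=(\beta',\gamma')'\in\mathbb R^p$, where $p=k+d-1\ge1$, and put

$$U_\gamma=Z'\mathbb S(\gamma),\qquad W_\gamma=(X',Z'\mathbb J(\gamma))'.$$

If $d=1$, then $\gamma$ is absent, $U_\gamma=Z$ and $W_\gamma=X$. Let $\hat\psi_{n\theta}$ be the isotonic least squares fit of $Y_i-X_i'\beta$ on $U_{\gamma i}$. The simple score is

$$S_n(\theta)=\sum_{i=1}^nW_{\gamma i}r_i(\theta),\qquad r_i(\theta)=Y_i-X_i'\beta-\hat\psi_{n\theta}(U_{\gamma i}).\tag{2}$$

A point is a *zero-crossing* if, on each of its neighborhoods, every component of $S_n$ takes both a nonnegative and a nonpositive value.

Our theory is local. We let $\hat\theta$ be any measurable choice of zero-crossing in the open ball $\mathcal B(\theta_0,\delta)$, where $\delta>0$ is a small constant that does not depend on $n$. If there is none, $\hat\theta$ is arbitrary. By Theorem 1, this covers the zero-crossing nearest to any preliminary estimate that lies within $\delta/3$ of $\theta_0$.

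**Remark 1.** [Source of the bias] Let $h(u)=E[W_{\gamma_0}|U_{\gamma_0}=u]$. Let $G(u)$ be the sum of the residuals $r_i(\theta_0)$ over observations with index at most $u$. The score at $\theta_0$ contains the term

$$\sum_ih(U_{\gamma_0i})r_i(\theta_0)=-\int h'(u)G(u)du,$$

which first-order theory discards. Isotonic regression forces $G\ge0$, so this term does not average to zero. We show that $EG(u)$ is asymptotically proportional to $n^{1/3}$ and to the power $2/3$ of the noise variance.

### 2.2 Asymptotic properties of estimator

Define $h_\gamma(u)=E[W_\gamma|U_\gamma=u]$ and $\sigma_\gamma^2(u)=E[\epsilon^2|U_\gamma=u]$. We drop the subscript when $\gamma=\gamma_0$. To allow near collinearity between $X$ and the index, we introduce a scale $\varsigma$ and set

$$D=\mathrm{diag}(\varsigma\mathbb I_k,\mathbb I_{d-1}),\qquad A(u)=\mathrm{diag}(\mathbb I_k,\psi_0'(u)\mathbb I_{d-1}),\qquad V=D^{-1}\{W-h(U)\},$$

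$$B=E[VV'A(U)],\qquad\Sigma=E[VV'\epsilon^2],\qquad\Pi=B^{-1}\Sigma(B^{-1})'.$$

The distribution of the data and $\varsigma$ may depend on $n$. The usual setting of a fixed distribution corresponds to $\varsigma=1$. None of our procedures uses $\varsigma$.

**Assumption.** *For a constant $L\ge5$ and all $\gamma\in\mathcal B(\gamma_0,1/L)$, the following hold.*

**A1** *$\|X\|\le L$, $\|Z\|\le L$ and $E[e^{|\epsilon|/L}|X,Z]\le L$. The first two derivatives of $\mathbb S$ are bounded by $L$.*

**A2** *$1/L\le\psi_0'\le L$ on $\mathbb R$, and $\psi_0'$ is $L$-Lipschitz.*

**A3** *$U_\gamma$ has a density $f_\gamma$, whose support is an interval $I_\gamma$ of length at least $1/L$. For each endpoint $u_0$ of $I_\gamma$, the ratio $f_\gamma(u)/|u-u_0|^L$ is nonincreasing in $|u-u_0|$ on the interior of $I_\gamma$.*

**A4** *$h_\gamma(u)$ and $\sigma^2_\gamma(u)$ have versions, defined for $u\in\mathbb R$, that are bounded by $L$ and $L$-Lipschitz in $(\gamma,u)$. Also $\sigma^2_\gamma\ge1/L$.*

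**A5** *$n^{-1/4}\le\varsigma\le1$, and $\|V\|$, $\|B^{-1}\|$ and $\|\Sigma^{-1}\|$ are at most $L$.*

A2 only restricts $\psi_0$ on the support of $U$, since it can be extended linearly. It excludes flat pieces and jumps. A3 allows the index density to vanish at the endpoints, as it typically does. It holds for some $L$ whenever $Z$ has a log-Lipschitz density on a convex body.[^1] A4 strengthens the bounded variation condition of XO and permits heteroskedasticity in both $X$ and $Z$. For $\varsigma=1$, the matrices $B$ and $\Pi$ are those of XO. We do not assume that $E[Y-X'\beta|U_\gamma]$ is monotone for $\theta\ne\theta_0$.

[^1]: Let $u$ lie between $u_0$ and $u'$, and put $t=|u-u_0|/|u'-u_0|$. Contract by the factor $t$ toward a point of the body with index $u_0$. This maps the section at $u'$ into the section at $u$, and moves points by at most $C(1-t)$. Hence $f_\gamma(u)\ge t^{d-1}e^{-C(1-t)}f_\gamma(u')\ge t^{d-1+C}f_\gamma(u')$.

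Let $\mathbb W$ be a two-sided standard Brownian motion, and let $\mathbb C=\arg\min_t\{\mathbb W(t)+t^2\}$ be Chernoff's variable. Put $\kappa=2E[\mathbb C^2]=0.5271\ldots$; the numerical value is from Groeneboom and Wellner (2001). Define

$$\mu=\kappa\int h'(u)\left\{\frac{2\sigma^4(u)f(u)}{\psi_0'(u)}\right\}^{1/3}du,\qquad b_n=-n^{-1/6}B^{-1}D^{-1}\mu.\tag{3}$$

For a contrast $w\ne0$, the asymptotic standard deviation and the standardized bias are

$$s_w=(w'D^{-1}\Pi D^{-1}w)^{1/2},\qquad\lambda_n=w'D^{-1}b_n/s_w.$$

Throughout, $c$ and $C$ are positive constants that depend only on $(L,k,d)$ and may change between occurrences. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-Ce^{-c(\log n)^2}$. We write $\Phi$ for the standard normal distribution function and set

$$\Delta_n=C(\log n)^Cn^{-1/3}/\varsigma .$$

By A5, $\Delta_n\to0$.

**Theorem 1.** *Under A1–A5 there is $\delta>0$, depending only on $(L,k,d)$, with the following property. W.o.p., $S_n$ has a zero-crossing in $\mathcal B(\theta_0,\delta)$, and every such zero-crossing satisfies*

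$$\Big\|\sqrt nD(\hat\theta-\theta_0)-B^{-1}\frac1{\sqrt n}\sum_{i=1}^nV_i\epsilon_i-b_n\Big\|\le\Delta_n.\tag{4}$$

*Consequently, for each $w\neq0$,*

$$\sup_x\big|P\{\sqrt n\,w'(\hat\theta-\theta_0)\le s_wx\}-\Phi(x-\lambda_n)\big|\le\Delta_n.\tag{5}$$

For a fixed distribution with $w'B^{-1}\mu\ne0$, the error of the centered normal approximation is therefore of exact order $n^{-1/6}$. The bias arises from dependence of $W$ on the index. For example, the $j$-th component of $\mu$ is positive whenever $E[X_j|U=u]$ is nondecreasing and nonconstant. In both simulation designs of XO the function $h$ is identically zero, so the bias does not appear there.

### 2.3 Bootstrap inference

Draw $m$ observations with replacement from the sample, and let $\hat\theta^*$ be a zero-crossing of their score in $\mathcal B(\theta_0,\delta)$. One may take the zero-crossing nearest to $\hat\theta$. Write $P^*$ and $E^*$ for probability and expectation given the data. Let $q^*_\tau$ be the $\tau$-quantile of $\sqrt m\,w'(\hat\theta^*-\hat\theta)$ under $P^*$, and let $z_\tau=\Phi^{-1}(\tau)$. Define

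$$R(v)=\frac{(1+v)^{2/3}-1}{\sqrt v}.$$

**Theorem 2.** *Assume A1–A5, and let $v=n/m\in[1/L,L]$.*

*(i) For each $w\neq0$, w.o.p.,*

$$\sup_x\big|P^*\{\sqrt m\,w'(\hat\theta^*-\hat\theta)\le s_wx\}-\Phi(x-R(v)\lambda_n)\big|\le\Delta_n.$$

*(ii) For fixed $\tau\in(0,1)$, the basic and percentile lower confidence bounds satisfy, respectively,*

$$P\{w'\theta_0\ge w'\hat\theta-q^*_\tau/\sqrt n\}=\Phi\big(z_\tau-\{1-R(v)\}\lambda_n\big)+O(\Delta_n),$$

$$P\{w'\theta_0\ge w'\hat\theta+q^*_{1-\tau}/\sqrt n\}=\Phi\big(z_\tau-\{1+R(v)\}\lambda_n\big)+O(\Delta_n).$$

*(iii) Let $m=n$, and let $\mathrm{med}^*$ denote the coordinatewise bootstrap median. Then*

$$\tilde\theta=\hat\theta-\frac{\mathrm{med}^*(\hat\theta^*)-\hat\theta}{2^{2/3}-1}$$

*satisfies (4) w.o.p. with $b_n$ replaced by zero.*

The bias (3) involves a density, a conditional variance and two derivatives. The factor $R(v)$ involves none of them. With $s=\sqrt v$, the equation $R(v)=1$ becomes

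$$s^3-s^2-s-3=0,$$

which has exactly one positive root. We denote the corresponding value of $v$ by $v_*=4.5385\ldots$, so that $1/v_*=0.2203\ldots$. Let

$$K_n=\sup_x\big|P^*\{\sqrt m\,w'(\hat\theta^*-\hat\theta)\le x\}-P\{\sqrt n\,w'(\hat\theta-\theta_0)\le x\}\big|.$$

**Corollary 1.** *Assume A1–A5.*

*(i) For a fixed distribution with $\varsigma=1$, if $n/m\to v\in(0,\infty)$, then*

$$n^{1/6}K_n\xrightarrow{p}|1-R(v)|\,\frac{|w'B^{-1}\mu|}{s_w\sqrt{2\pi}}.$$

*(ii) If $m=\lfloor n/v_*\rfloor$, then $K_n\le\Delta_n$ w.o.p., and the basic confidence bounds have coverage $\tau+O(\Delta_n)$. This holds uniformly over all distributions satisfying A1–A5.*

*(iii) If $|\lambda_n|\to\infty$, the equal-tailed basic and percentile intervals with $m=n$ have coverage tending to zero.*

Thus the correction amounts to changing the resample size. Part (iii) is compatible with the consistency theorem of XO, which concerns a fixed distribution.

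For a fixed distribution, the leading errors in the two tails of an equal-tailed interval cancel. Corollary 1 then proves an improvement for each tail, but not for their sum. Our last result improves two-sided coverage as well, by inverting a corrected score.

Let $M_i$ be the number of times observation $i$ is drawn when $m=n$. Let $r_i^*(\theta)$ be its residual from the isotonic fit to the resample, with $M_ir_i^*(\theta)=0$ if $M_i=0$. Define

$$\tilde r_i(\theta)=r_i(\theta)-\frac{E^*[M_ir^*_i(\theta)]-r_i(\theta)}{2^{2/3}-1}.$$

Let $i^+$ be the successor of $i$ in the ordering by $U_\gamma$, or the predecessor if $i$ is last. Put

$$\hat\Sigma(\theta)=\frac1{2n}\sum_i(W_{\gamma i}-W_{\gamma i^+})(W_{\gamma i}-W_{\gamma i^+})'\tilde r_i(\theta)^2,\qquad\tilde T_n(\theta)=\hat\Sigma(\theta)^{-1/2}\frac1{\sqrt n}\sum_iW_{\gamma i}\tilde r_i(\theta).$$

Let $T_n(\theta)$ be the same statistic with $r_i$ in place of $\tilde r_i$. We add one assumption.

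**A6** *$\epsilon$ is independent of $(X,Z)$ given $U$, and $\Omega(u)=\mathrm{Var}(W|U=u)$ is $L$-Lipschitz.*

The independence condition holds for errors independent of the covariates, and for binary choice models with $k=0$.

**Theorem 3.** *Assume A1–A6 with $\varsigma=1$, and let $\mathcal N\sim N(0,\mathbb I_p)$. Uniformly over convex Borel sets $\mathcal A\subset\mathbb R^p$,*

$$|P\{\tilde T_n(\theta_0)\in\mathcal A\}-P\{\mathcal N\in\mathcal A\}|\le C(\log n)^Cn^{-1/2},$$

$$|P\{T_n(\theta_0)\in\mathcal A\}-P\{\mathcal N-n^{-1/6}\Sigma^{-1/2}\mu\in\mathcal A\}|\le C(\log n)^Cn^{-1/2}.$$

If $\mu\ne0$, the region $\{\theta:\|T_n(\theta)\|^2\le\chi^2_{p,\tau}\}$ undercovers by an amount of exact order $n^{-1/3}$. The region based on $\tilde T_n$ has coverage error at most $C(\log n)^Cn^{-1/2}$, and it needs no tuning parameter.

**Remark 2.** [Scope] The results concern the simple score estimator, which for $d=1$ is the least squares estimator of Huang (2002). We do not treat the kernel-weighted efficient score of BGH and XO. We also do not claim that the bound $\Delta_n$ on coverage errors is sharp.

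## 3 Numerical illustration

Consider $Y=X\beta_0+Z+\epsilon$ with $X=Z+\varsigma\xi$. Here $Z\sim U[0,1]$, $\xi\sim U[-1/2,1/2]$ and $\epsilon\sim N(0,1)$ are independent. Then $B=\Sigma=1/12$ and $\mu=2^{1/3}\kappa$, so for $w=1$,

$$\lambda_n=-\sqrt{12}\,2^{1/3}\kappa\,n^{-1/6}/\varsigma\approx-2.30\,n^{-1/6}/\varsigma.$$

Table 1 evaluates the leading terms in Theorems 1 and 2. Its entries are values of formulas, not Monte Carlo estimates, and they omit the remainder.

Table 1: Leading term of the coverage of a nominal 95% upper bound for $\beta_0$

| $\varsigma$ | $n$ | $-\lambda_n$ | Normal | Percentile, $m=n$ | Basic, $m=n$ | Basic, $m=n/v_*$ |
|---|---|---|---|---|---|---|
| 1 | $10^4$ | 0.50 | 0.875 | 0.805 | 0.925 | 0.950 |
| 1 | $10^6$ | 0.23 | 0.921 | 0.900 | 0.939 | 0.950 |
| 1/3 | $10^4$ | 1.49 | 0.563 | 0.237 | 0.849 | 0.950 |
| 1/3 | $10^6$ | 0.69 | 0.830 | 0.709 | 0.913 | 0.950 |

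The same phenomenon occurs with an unknown index. Let $Z$ be uniform on the unit disc and $X=Z'\alpha_0+\varsigma\xi$, with $\xi$ and $\epsilon$ as above and any link satisfying A2. Then $h_\gamma(u)=(u\,\alpha_0'\mathbb S(\gamma),0)'$, the matrices $B$ and $\Sigma$ are diagonal, and A1–A5 hold. For the coefficient $\beta_0$ we have $|\lambda_n|\asymp n^{-1/6}/\varsigma$. Hence Corollary 1(iii) applies with $\varsigma=n^{-1/5}$, for instance.

## A Proof of Theorem 1

**Notation.** We take $n$ large and, without loss of generality, $\psi_0(0)=0$. Let $\ell=(\log n)^7$. We write $\tilde O(a_n)$ for a quantity bounded by $C\ell^Ca_n$ w.o.p., and $O(a_n)$ for one bounded by $Ca_n$.

To cover the bootstrap as well, we use i.i.d. weights $\omega_i$ that are independent of the data. Either $\omega_i=1$, in which case we set $v=0$, or $\omega_i/v$ is Poisson with mean $1/v$ for some $v\in[1/L,L]$. In both cases $E\omega_i=1$ and $E\omega_i^2=1+v$. Let $S^\omega$ be the score (2) with these weights in both the sum and the isotonic fit. We prove that w.o.p. $S^\omega$ has a zero-crossing in $\mathcal B(\theta_0,\delta)$, and that each one satisfies

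$$\sqrt nD(\hat\theta^\omega-\theta_0)=B^{-1}\frac1{\sqrt n}\sum_i\omega_iV_i\epsilon_i+(1+v)^{2/3}b_n+\tilde O(n^{-1/3}/\varsigma).\tag{6}$$

The case $v=0$ is (4), and (5) then follows from the Berry–Esseen theorem.

We use one elementary bound repeatedly. Let $(u_i,g_i)$ be i.i.d., with $u_i$ continuously distributed and $E[\exp(|g_i|^{1/2}/C)|u_i]\le C$. Put $N(J)=nP(u_1\in J)$. Then w.o.p., for all intervals $J$ including singletons,

$$\Big|\sum_{u_i\in J}g_i-nE[g_1;u_1\in J]\Big|\le\ell\sqrt{1+N(J)}.\tag{7}$$

To see this, truncate $g_i$ at $(\log n)^4$. Apply Bernstein's inequality to $g_i$ and $|g_i|$ on the $O(n^2)$ intervals whose endpoints are $j/n$-quantiles of $u_1$. Any other interval differs from one of these by parts of two intervals with $N=1$.

Finally, consider points $u_i$, an increasing bijection $\psi$ of $\mathbb R$, and responses $y_i=\psi(u_i)+e_i$ with weighted isotonic fit $\hat y_i$. Define

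$$\Gamma_a(s)=\sum_{u_i\le s}\omega_i(y_i-a),\qquad Q_u(a)=\max_s\{\Gamma_a(u)-\Gamma_a(s)\},$$

$$G(u)=\min_aQ_u(a),\qquad\Psi(u)=Q_u(\psi(u)),\qquad F(e)=\int_{\mathbb R}\Psi\,d\psi.\tag{8}$$

These functionals are analyzed in Section A.3.

### A.1 Uniform expansion of the score

Put $t=D(\theta-\theta_0)$, $\eta=\|\theta-\theta_0\|$ and $\eta_2=\|\gamma-\gamma_0\|$. Then $\eta_2\le\|t\|$ and $\eta\le\|t\|/\varsigma$.

**Step 1: Decompose the score**

Let $\bar W_\gamma=W_\gamma-h_\gamma(U_\gamma)$, and set

$$\psi_\theta(u)=\psi_0(u)-(\theta-\theta_0)'A(u)h_\gamma(u),\qquad e_\theta=\epsilon-(\theta-\theta_0)'A(U_\gamma)\bar W_\gamma.$$

A Taylor expansion around $\gamma$ gives $Y-X'\beta=\psi_\theta(U_\gamma)+e_\theta+O(\eta_2^2)$. Isotonic regression is a contraction in the supremum norm, and $\sum_i\omega_i\le2n$ w.o.p. Dropping the $O(\eta_2^2)$ term therefore changes the score by $O(n\eta_2^2)$. Use (8) with $(u_i,\psi,e_i)=(U_{\gamma i},\psi_\theta,e_{\theta i})$. By Lemma 1(i),

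$$S^\omega(\theta)=I-II-III+O(n\eta_2^2),$$

where

$$I=\sum_i\omega_i\bar W_{\gamma i}e_{\theta i},\qquad II=\sum_i\omega_i\bar W_{\gamma i}\{\hat y_i-\psi_\theta(U_{\gamma i})\},\qquad III=\int h_\gamma'G\,du.$$

**Step 2: Evaluate the three terms for fixed $\theta$**

By A1 and A4, $\bar W_\gamma=DV+O(\eta_2)$. Hence $\bar W_\gamma'A(U_\gamma)(\theta-\theta_0)=V'A(U)t+O(\eta\eta_2)$. Applying (7) to $\omega(\bar W_\gamma-DV)\epsilon/\eta_2$ and to $\omega VV'A(U)$ gives

$$I=D\Big\{\sum_i\omega_iV_i\epsilon_i-nBt+\tilde O(\sqrt n\|t\|)+O(n\eta\|t\|)\Big\}+\tilde O(\sqrt n\eta_2)+O(n\eta_2\|t\|).\tag{9}$$

Let $\xi$ be the $j$-th component of $\bar W_\gamma$ divided by $D_{jj}+\eta_2$. It is bounded and has conditional mean zero given $U_\gamma$. Moreover $E[\epsilon\xi|U_\gamma]=0$, $|e_\theta-\epsilon|\le C\eta$ and $|\psi_\theta'-\psi_0'|\le C\eta$. So Condition S of Section A.3 holds. With $\nu=n^{-1/6}$, Lemma 5 gives

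$$F(e_\theta\pm\nu\xi)-F(e_\theta)=\tilde O(1+\eta n^{1/3}),\qquad III=(1+v)^{2/3}n^{1/3}\mu_\gamma+\tilde O(n^{1/6}+\eta n^{1/3}).\tag{10}$$

Here $\mu_\gamma=\kappa\int h_\gamma'g_\gamma$ and $g_\gamma=(2\sigma_\gamma^4f_\gamma/\psi_0')^{1/3}$. By Lemma 1(iii), the first bound in (10) implies

$$II_j=(D_{jj}+\eta_2)\,\tilde O(n^{1/6}+\sqrt n\eta).\tag{11}$$

**Step 3: Show uniformity in $\theta$**

By a union bound, (9), (10) and the events $\mathcal E$ of Section A.3 hold w.o.p. simultaneously on a deterministic $n^{-2}$-net of the ball. Let $\theta^\circ$ be the net point nearest to $\theta$. By Lipschitz continuity, (9) extends to $\theta$ with an extra error $\tilde O(1)$.

The indices at $\theta$ and $\theta^\circ$ differ by $O(n^{-2})$. The responses, with or without the perturbation $\pm\nu\xi$, differ by $O(n^{-1})$ and are bounded by $C\ell$. By (7) and Lemma 3(i), an interval of length $O(n^{-2})$ carries weight $O(\ell)$. Therefore

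$$|\Gamma_a^\theta(s)-\Gamma_a^{\theta^\circ}(s')|\le C\ell^2\qquad\text{whenever }|a|\le C\ell\text{ and }|s-s'|\le Cn^{-2}.$$

Only levels $|a|\le C\ell$ contribute to $G$ and $F$, and $|\psi_\theta^{-1}-\psi_{\theta^\circ}^{-1}|\le Cn^{-2}$. Hence $G(u)$, $F(e_\theta)$ and $F(e_\theta\pm\nu\xi)$ change by $\tilde O(1)$ between $\theta^\circ$ and $\theta$, uniformly in $u$. Lemma 1(i) also gives $\int(h_\gamma-h_{\gamma^\circ})'G=\tilde O(1)$. Thus (10) holds uniformly on the ball, and so does (11).

**Step 4: Show $\|\mu_\gamma-\mu\|\le C\sqrt{\eta_2}$**

Write $(\mu_\gamma-\mu)/\kappa=\int h_\gamma'(g_\gamma-g)+\int(h_\gamma-h)'g$. On each half of its support, A3 expresses $f^{1/3}$ as a bounded monotone function times a Lipschitz function. So $g$ has bounded variation, and integration by parts shows that the second integral is $O(\eta_2)$.

For the first, note that $|U_\gamma-U|\le\varepsilon:=C\eta_2$. Let $u$ be in the support of $U$, at distance $x\ge100\varepsilon$ from its boundary, and put $r=\sqrt{\varepsilon x}$. Then $P(|U_\gamma-u|\le r)$ lies between $P(|U-u|\le r-\varepsilon)$ and $P(|U-u|\le r+\varepsilon)$. Lemma 3(i) yields

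$$f_\gamma(u)/f(u)=1+O(\varepsilon/r+r/x)=1+O(\sqrt{\varepsilon/x}).$$

The rest of the two supports has length $O(\varepsilon)$. Together with A4, this gives $\int|g_\gamma-g|\le C\sqrt{\eta_2}$.

**Step 5: Conclusion**

Note that $n^{1/3}\sqrt{\eta_2}\le n^{1/6}+\sqrt n\eta_2$, and put $\chi_n=\sqrt n/\varsigma+n^{1/3}/\varsigma^2\le2n^{5/6}$. Steps 1–4 show that w.o.p., for all $\theta\in\mathcal B(\theta_0,\delta)$,

$$D^{-1}S^\omega(\theta)=\sum_i\omega_iV_i\epsilon_i-nBt-(1+v)^{2/3}n^{1/3}D^{-1}\mu+\mathrm{Rem}(\theta),\tag{12}$$

$$|\mathrm{Rem}_j(\theta)|\le Cn(\eta+\eta_2/D_{jj})\|t\|+C\ell^C(n^{1/6}/D_{jj}+\chi_n\|t\|).\tag{13}$$

The constants do not increase when $\delta$ is reduced.

### A.2 Existence and expansion of the zero-crossings

On $\|t\|\le2n^{-2/5}$, (12) and (13) give $B^{-1}D^{-1}S^\omega=-nt+o(n^{3/5})$. Average this vector field over small balls to make it continuous. It points inward on the sphere $\|t\|=n^{-2/5}$, so it has a zero by Brouwer's theorem. Any limit point of these zeros, as the averaging radius tends to zero, is a zero-crossing of $S^\omega$.

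Now take any zero-crossing in $\mathcal B(\theta_0,\delta)$. The explicit part of (12) and the right side of (13) are continuous in $\theta$. So at the zero-crossing, each component of the explicit part is bounded in absolute value by the right side of (13).

Split $t=(t_1',t_2')'$ according to $(\beta,\gamma)$. The last $d-1$ rows give

$$\|B_{21}t_1+B_{22}t_2\|\le C\delta\|t\|+\tilde O(n^{-1/2}).$$

A1 and A5 imply $E[VV']\succeq c\mathbb I$, so $B_{22}\succeq c\mathbb I$ by A2. For small $\delta$ we obtain

$$\eta_2=\|t_2\|\le C\|t_1\|+\tilde O(n^{-1/2})\le C\delta\varsigma.$$

Hence $\|\mathrm{Rem}\|$ is bounded by $C\delta n\|t\|+\tilde O(n^{1/6}/\varsigma)$. Using all rows, and reducing $\delta$ if necessary,

$$\|t\|=\tilde O(n^{-1/2}+n^{-2/3}/\varsigma)=\tilde O(n^{-5/12}).$$

Since $\varsigma\chi_n\le2n^{7/12}$, the right side of (13) is now $\tilde O(n^{1/6}/\varsigma)$. Solving for $t$ gives (6). $\square$

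### A.3 Lemmas

#### A.3.1 Deterministic and Brownian identities

**Lemma 1.** *In the notation (8), the following hold.*

*(i) $G(u)=\sum_{u_i\le u}\omega_i(y_i-\hat y_i)$, and the minimum defining $G$ is attained in $[\min y_i,\max y_i]$. For Lipschitz $h$, $\sum_i\omega_ih(u_i)(y_i-\hat y_i)=-\int h'G$.*

*(ii) $\sum_i\omega_i\{\hat y_i-\psi(u_i)\}^2\le2F(e)$.*

*(iii) For any numbers $\xi_i$ and any $\nu>0$,*

$$\nu\Big|\sum_i\omega_i\xi_i\{\hat y_i-\psi(u_i)\}\Big|\le\max_\pm F(e\pm\nu\xi)-F(e).$$

*Proof.* Discard points of zero weight. Let $G_0(u)$ be the cumulative residual in (i). It is nonnegative and vanishes at the ends of the blocks of the fit (Groeneboom and Jongbloed, 2014, Lemma 2.1). We have $\Gamma_a=G_0+\hat\Gamma_a$, where $\hat\Gamma_a$ is formed from $\hat y$.

Choose $s_a$ with $\{i:u_i\le s_a\}=\{i:\hat y_i\le a\}$. It minimizes $\hat\Gamma_a$, and $G_0(s_a)=0$. So it also minimizes $\Gamma_a$, and

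$$Q_u(a)=G_0(u)+\hat\Gamma_a(u)-\hat\Gamma_a(s_a).\tag{14}$$

The last difference is nonnegative. It vanishes when $a$ separates the fitted values on the two sides of $u$. This and summation by parts prove (i). At $u=\psi^{-1}(a)$ the difference equals

$$\sum_i\omega_i(\hat y_i-a)\big(1\{\psi(u_i)\le a\}-1\{\hat y_i\le a\}\big).$$

Integrating (14) over $a$ therefore proves (ii).

For (iii), use $s_a$ as a candidate in the maximum that defines $\Psi$ for the errors $e\pm\nu\xi$. This shows that $\Psi(\psi^{-1}(a))$ increases by at least

$$\pm\nu\sum_i\omega_i\xi_i\big(1\{\psi(u_i)\le a\}-1\{\hat y_i\le a\}\big).$$

Integrating over $a$ gives the claim. $\square$

The function $Q_u$ is a maximum of affine functions, whose slopes are nonnegative for $s\ge u$ and nonpositive for $s\le u$. This gives the following fact.

(∗) *If $a_-<a_+$, $\Gamma_{a_-}$ has a minimizer $\le u$, and $\Gamma_{a_+}$ has a minimizer $\ge u$, then $G(u)=\min_{a_-\le a\le a_+}Q_u(a)$.*

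**Lemma 2.** *Let $Q(b)=\max_t\{2bt-\mathbb W(t)-t^2\}$. Then $EQ(0)=3\kappa/2$ and $E\min_bQ(b)=\kappa$.*

*Proof.* The identity $EQ(0)=3E[\mathbb C^2]$ is known (Groeneboom, 2011). It follows by differentiating the scaling relation $E\max_t\{\mathbb W(t)-at^2\}=a^{-1/3}EQ(0)$ at $a=1$.

The maximizer $T(b)$ in $Q(b)$ is distributed as $b+\mathbb C$. The function $Q$ is convex, with $Q'=2T$ almost everywhere. Thus

$$Q(0)-\min_bQ(b)=2\int_0^\infty\{T(-b)_++T(b)_-\}db.$$

The expectation of the right side is $2\int_0^\infty E(|\mathbb C|-b)_+db=E[\mathbb C^2]$. $\square$

#### A.3.2 Localization

The remaining lemmas use the following setting.

**Condition S.** The triples $(u_i,e_i,\xi_i)$ are i.i.d. and independent of the weights. The density $f$ of $u_i$ satisfies A3 on an interval $I\subset[-L,L]$. We have $E[e_i|u_i]=E[\xi_i|u_i]=0$, $|\xi_i|\le C$ and $E[\exp(|e_i|/C)|u_i]\le C$. The function $\psi$ is Lipschitz. For an $L$-Lipschitz function $\sigma^2$ with values in $[1/L,L]$,

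$$|E[e_i^2|u_i]-\sigma^2(u_i)|+|E[e_i\xi_i|u_i]|\le C\eta,\qquad|\psi'-\psi_0'|\le C\eta\quad\text{a.e.}$$

Here $\eta$ is below a small constant, so that $1/(2L)\le\psi'\le2L$ and $E[e_i^2|u_i]\ge1/(2L)$.

Let $x(u)$ be the distance from $u$ to the endpoints of $I$. Let $\mathcal E$ be the event that $\max_i|e_i|\le\ell$ and that (7) holds for $g=\omega,\ \omega^2,\ \omega e,\ \omega\xi$. This event holds w.o.p.

**Lemma 3.** *Under Condition S, the following hold.*

*(i) If $J'\subset J\subset I$ are intervals with $|J'|\ge|J|/3$, then $N(J')\ge cn|J|\sup_Jf$. In particular, $f\le C$. Also $|\log\{f(u')/f(u)\}|\le C|u'-u|/x(u)$ when $|u'-u|\le x(u)/2$.*

*(ii) $I$ splits into at most $Cn^{1/3}$ deterministic consecutive intervals $J_l$, called cells, with $N(J_l)|J_l|^2\ge\ell^3$. The union $\bar J_l$ of $J_l$ and its neighbors satisfies $N(\bar J_l)|\bar J_l|^2\le C\ell^3$.*

*(iii) Let $u\in I$, and let $J$ be the part of $I$ between $u$ and $s$. On $\mathcal E$, if $N(J)|J|^2\ge\ell^{5/2}$, then $s$ does not minimize $\Gamma_{\psi(u)}$.*

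*(iv) On $\mathcal E$, we have $0\le G\le\Psi\le C\ell^{5/2}/|J_l|$ on $J_l$, and $\int_{\mathbb R\setminus I}\Psi\,d\psi\le C\ell^C$.*

*Proof.* (i) Points in the middle third of $J'$ are at distance at least $|J|/9$ from both ends of $J$. By A3, $f\ge9^{-L}\sup_Jf$ there. The last claim follows by applying A3 at both endpoints.

(ii) Cut off intervals with $N(J)|J|^2=\ell^3$ from the left, and merge the remainder with the last one. Applying (i) to the longest interval in a union of two or three gives the upper bounds. Hölder's inequality gives $\sum_lN(J_l)^{1/3}|J_l|^{2/3}\le Cn^{1/3}$, which bounds the number of cells.

(iii) The difference $\Gamma_{\psi(u)}(s)-\Gamma_{\psi(u)}(u)$ is at least

$$\sum_{u_i\in J}\omega_i|\psi(u_i)-\psi(u)|-\ell\sqrt{1+N(J)}.$$

We have $N(J)\ge c\ell^{5/2}$. By (i) and (7), the half of $J$ farther from $u$ then has weight at least $cN(J)$. So the sum is at least $c|J|N(J)\ge c\ell^{5/4}\sqrt{N(J)}$, and the difference is positive.

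(iv) For $u\in J_l$, part (iii) confines the relevant sums to $\bar J_l$. Hence $\Psi(u)\le\ell\{1+N(\bar J_l)\}^{1/2}$, and (ii) applies. For $u\notin I$, let $r$ be the distance from $\psi(u)$ to $\psi(I)$. If $r>\ell$, then $\Psi(u)=0$. Otherwise (7) gives

$$\Psi(u)\le\sup_{0\le N\le n}\{(1+r)\ell\sqrt{1+N}-rN\}\le C\ell^4\min(r^{-1},\sqrt n).$$

Integrate over $r$. $\square$

#### A.3.3 Means and concentration

We use the following theorem of Sakhanenko (1984). Let $\zeta_j$ be independent and centered, with $aE[|\zeta_j|^3e^{a|\zeta_j|}]\le E\zeta_j^2$ for some $a>0$. Then they can be coupled with independent $\zeta_j'\sim N(0,E\zeta_j^2)$ so that, for a universal $c>0$,

$$E\exp\Big(ca\max_r\Big|\sum_{j\le r}(\zeta_j-\zeta_j')\Big|\Big)\le1+a\Big(\sum_jE\zeta_j^2\Big)^{1/2}.$$

Let $\mathcal G$ be the $\sigma$-field generated by all $(u_i,\omega_i)$, and put

$$q(u)=(1+v)^{2/3}\{2nf(u)\sigma^4(u)/\psi_0'(u)\}^{1/3}.$$

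**Lemma 4.** *Under Condition S,*

$$\int_I\Big(\big|E[G(u)|\mathcal G]-\kappa q(u)\big|+\big|E[\Psi(u)|\mathcal G]-\tfrac32\kappa q(u)\big|\Big)du=\tilde O(1+\eta n^{1/3}).$$

*Proof.* By Markov's inequality, w.o.p. we have $P(\mathcal E^c|\mathcal G)\le P(\mathcal E^c)^{1/2}$. Fix such a realization and argue conditionally. Then (7) holds for $\omega$ and $\omega^2$. Since $0\le G\le\Psi\le\sum_i\omega_i|e_i|$, the complements of overwhelming events contribute negligibly to expectations.

By Lemma 3, $|J_l|\ge cn^{-1/3}$, and so the integrand is $\tilde O(n^{1/3})$ everywhere. Since $\int_I\min\{1/x(u),n^{1/3}\}du\le C\log n$, it suffices to bound the integrand by $\tilde O(\varepsilon)$, where

$$\varepsilon=1/x(u)+\eta n^{1/3}.$$

Fix $u$, and abbreviate $f=f(u)$, $x=x(u)$ and $\rho=\ell(nf)^{-1/3}$.

*Points near the boundary.* Suppose $\rho>x/\log n$, and let $u\in J_l$. If $|J_l|\le x/2$, then Lemma 3(i) and (ii) give $|J_l|\ge c\rho$. So in all cases $|J_l|\ge cx/\log n$. By Lemma 3(iv), $G(u)$ and $\Psi(u)$ are $\tilde O(1/x)$. So is $q(u)$, since $q(u)\le C\ell/\rho$.

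*Reduction to a window.* Now suppose $\rho\le x/\log n$. For $|b|\le\rho$ we have $\psi(u)+b=\psi(u')$ with $|u'-u|\le2L\rho$. By Lemma 3(iii), on $\mathcal E$ the minimizers of $\Gamma_{\psi(u')}$ are at distance less than $\rho/(2L)$ from $u'$. If $b=\pm\rho$, then $\pm(u'-u)\ge\rho/(2L)$. Hence (∗) gives

$$G(u)=\min_{|b|\le\rho}\ \max_{|s|\le3L\rho}\ \{-\Xi_b(s)\},\qquad\Psi(u)=\max_{|s|\le3L\rho}\{-\Xi_0(s)\},\tag{15}$$

where

$$\Xi_b(s)=\sum\nolimits^s\omega_ie_i+\sum\nolimits^s\omega_i\{\psi(u_i)-\psi(u)-b\}.$$

Here $\sum^s$ is the sum over $(u,u+s]$ for $s\ge0$, and minus the sum over $(u+s,u]$ for $s<0$.

*The drift.* Put $N_0=nf\rho=\ell^3/\rho^2$. By summation by parts, (7) and Lemma 3(i), the second sum in $\Xi_b(s)$ equals

$$nf\{\psi_0'(u)s^2/2-bs\}+O\big(\ell\rho\sqrt{N_0}+N_0\rho(\eta+\rho/x)\big).$$

The error is $\tilde O(\varepsilon)$, because $x\le C$ and $1/\rho\le Cn^{1/3}$.

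*The noise.* Sakhanenko's condition holds for $\omega_ie_i$ with $a=c/\ell$. Apply the theorem on each side of $u$. It gives a two-sided Brownian motion $\mathbb B$ such that, uniformly in $s$,

$$\sum\nolimits^s\omega_ie_i=\mathbb B(T(s))+\tilde O(1),\qquad T(s)=\sum\nolimits^s\omega_i^2E[e_i^2|u_i].$$

Put $\bar\sigma^2=(1+v)\sigma^2(u)$ and $\tilde s=T(s)/(nf\bar\sigma^2)$. By (7) for $\omega^2$,

$$|\tilde s-s|\le C\rho\big(\ell/\sqrt{N_0}+\rho/x+\eta\big).\tag{16}$$

Replacing $s$ by $\tilde s$ in the drift therefore costs $O(nf\rho|\tilde s-s|)=\tilde O(\varepsilon)$. Thus, uniformly in (15),

$$\Xi_b(s)=\mathbb Y_b(\tilde s)+\tilde O(\varepsilon),\qquad\mathbb Y_b(s)=\mathbb B(nf\bar\sigma^2s)+nf\{\psi_0'(u)s^2/2-bs\}.$$

*Removal of the window.* Successive values of $T$ differ by at most $C\ell$, and $\mathbb Y_b$ oscillates by $\tilde O(1)$ over each such gap. By (16), the extreme values of $\tilde s$ lie beyond $\pm2L\rho$. So at a cost of $\tilde O(1)$ we may maximize over a full interval containing $[-2L\rho,2L\rho]$.

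The minimizer of $\mathbb Y_b$ on $\mathbb R$ is monotone in $b$. It is distributed as $b/\psi_0'(u)+a_n\mathbb C$ for a number $a_n\asymp\rho/\ell$. Since $P(|\mathbb C|>z)\le Ce^{-cz^3}$ (Groeneboom, 1989), w.o.p. it lies in $(0,2L\rho)$ for $b=\rho$ and in $(-2L\rho,0)$ for $b=-\rho$. As in (∗), the restrictions on $s$ and $b$ can then be dropped.

By Brownian scaling, we conclude that

$$G(u)=q(u)\min_bQ(b)+\tilde O(\varepsilon),\qquad\Psi(u)=q(u)Q(0)+\tilde O(\varepsilon),$$

for a copy of the process $Q$ in Lemma 2. Taking expectations completes the proof. $\square$

**Lemma 5.** *Assume Condition S. Let $g$ be a deterministic function with $|g|\le C$, and let $\nu=n^{-1/6}$. Then:*

*(i) $E[\int gG|\mathcal G]=\kappa\int gq+\tilde O(1+\eta n^{1/3})$.*

*(ii) $\int gG=\kappa\int gq+\tilde O(n^{1/6}+\eta n^{1/3})$.*

*(iii) $F(e)=\tilde O(n^{1/3})$ and $F(e\pm\nu\xi)-F(e)=\tilde O(1+\eta n^{1/3})$.*

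*Proof.* Part (i) follows from Lemma 4.

For (ii), Lemma 3(iv) gives $|\int_{J_l}gG|\le C\ell^{5/2}$ on $\mathcal E$. We may thus ignore the first two and last two cells. For $u$ in any other cell $J_l$, Lemma 3(iii) and (∗) show that on $\mathcal E$,

$$G(u)=\min_{a\in\psi(\bar J_l)}\ \max_{s\in J_{l-2}\cup\dots\cup J_{l+2}}\{\Gamma_a(u)-\Gamma_a(s)\},$$

where the intervals are taken closed. The right side depends only on the observations in five cells. Multiply it by $g$, integrate over $J_l$, and truncate at $\pm C\ell^{5/2}$.

The resulting variables agree with $\int_{J_l}gG$ on $\mathcal E$. Given $\mathcal G$, those with the same $l$ modulo 5 are independent, and there are at most $Cn^{1/3}$ of them. Hoeffding's inequality gives $\int gG-E[\int gG|\mathcal G]=\tilde O(n^{1/6})$, which proves (ii).

The first claim in (iii) follows from Lemma 3. For the second, note that $e\pm\nu\xi$ satisfies Condition S with $\eta+\nu^2$ in place of $\eta$, except for the bound on $E[e_i\xi_i|u_i]$. That bound is not used in Lemmas 3 and 4. Let $\Psi_\pm$ be the corresponding functions. The function $q$ is unchanged, and $\nu^2n^{1/3}=1$. So Lemma 4 gives

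$$E\Big[\int_I(\Psi_\pm-\Psi)d\psi\,\Big|\,\mathcal G\Big]=\tilde O(1+\eta n^{1/3}).$$

W.o.p., the maxima that define $\Psi$ and $\Psi_\pm$ on $J_l$ involve only observations in $\bar J_l$. By (7) for $\omega\xi$,

$$\int_{J_l}|\Psi_\pm-\Psi|\,d\psi\le C|J_l|\,\nu\ell\{1+N(\bar J_l)\}^{1/2}\le C\nu\ell^{5/2}.$$

The argument for (ii) now bounds the deviation from the conditional mean by $\tilde O(\nu n^{1/6})=\tilde O(1)$. The integrals outside $I$ are $\tilde O(1)$ by Lemma 3(iv). $\square$

## B Proof of Theorem 2 and Corollary 1

Let $M_i$ be the resampling counts. The bootstrap score is a positive multiple of $S^\omega$ with $\omega_i=vM_i$. These weights have the law of the Poisson weights of Appendix A conditioned on $\sum_i\omega_i=n$. The conditioning event has probability at least $c/\sqrt n$. So every w.o.p. statement for Poisson weights also holds for them.

Subtracting the case $v=0$ of (6) and multiplying by $\sqrt{m/n}$ gives

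$$\sqrt mD(\hat\theta^*-\hat\theta)=B^{-1}\frac{\sqrt m}n\sum_i(\omega_i-1)V_i\epsilon_i+R(v)b_n+\tilde O(n^{-1/3}/\varsigma).\tag{17}$$

By Markov's inequality, w.o.p. the data are such that (17) holds with overwhelming $P^*$-probability.

Put $g_i=w'D^{-1}B^{-1}V_i\epsilon_i/s_w$. Since $\Pi\succeq c\mathbb I$, we have $\|D^{-1}w\|\le Cs_w$. Thus

$$\frac{\sqrt m\,w'(\hat\theta^*-\hat\theta)}{s_w}=\frac1{\sqrt m}\sum_{j=1}^m(g_j^*-\bar g)+R(v)\lambda_n+\tilde O(n^{-1/3}/\varsigma),$$

where the $g_j^*$ are i.i.d. draws from $g_1,\dots,g_n$, whose mean is $\bar g$. By (7), the sample variance of the $g_i$ is $1+\tilde O(n^{-1/2})$. Also $\max_i|g_i|=\tilde O(1)$. The Berry–Esseen theorem under $P^*$ proves (i).

By (i), w.o.p. we have $q^*_\tau/s_w=z_\tau+R(v)\lambda_n+O(\Delta_n)$. Inserting this into (5) proves (ii). Taking $\tau=1/2$, $v=1$ and coordinate vectors for $w$ gives

$$\sqrt nD\{\mathrm{med}^*(\hat\theta^*)-\hat\theta\}=(2^{2/3}-1)b_n+O(\Delta_n)$$

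w.o.p. Together with (4), this proves (iii).

For the corollary, (5) and part (i) show that w.o.p.

$$K_n=2\Phi\big(|1-R(n/m)|\,|\lambda_n|/2\big)-1+O(\Delta_n).$$

This gives Corollary 1(i), after enlarging $L$ if necessary. For $m=\lfloor n/v_*\rfloor$ we have $R(n/m)=1+O(1/n)$. With Theorem 2(ii), this gives Corollary 1(ii). Finally, the intervals in Corollary 1(iii) have coverage $\Phi(z-a\lambda_n)-\Phi(-z-a\lambda_n)+O(\Delta_n)$ for a fixed $z$, where $a=2-2^{2/3}$ or $a=2^{2/3}$. This tends to zero if $|\lambda_n|\to\infty$. $\square$

## C Proof of Theorem 3

All quantities are evaluated at $\theta_0$. Let $\mathcal F$ be generated by all $(U_i,\epsilon_i)$. The $\tilde r_i$ are $\mathcal F$-measurable. By A6, given $\mathcal F$ the $V_i$ are independent, bounded and centered, with variances $\Omega(U_i)$. Write

$$\sum_iW_i\tilde r_i=\sum_iV_i\tilde r_i+\tilde H,\qquad\tilde H=\sum_ih(U_i)\tilde r_i.$$

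**Step 1: Evaluate $\tilde H$**

Let $H=\int h'G$, and let $H^*$ be its bootstrap counterpart. By Lemma 1(i),

$$\tilde H=-H+\frac{E^*H^*-H}{2^{2/3}-1}.$$

Apply Lemma 5 with $\eta=0$ and $v\in\{0,1\}$. Its statements transfer to multinomial weights as in Appendix B. This includes part (i), since the conditional mean there is a fixed function of all $(U_i,\omega_i)$. The variables have polynomially bounded moments, so exceptional events are negligible in expectations. We obtain

$$EH=n^{1/3}\mu+O(\ell^C),\qquad EH^*=2^{2/3}n^{1/3}\mu+O(\ell^C),$$

with deviations $\tilde O(n^{1/6})$ from these values. The leading terms cancel in $\tilde H$. Hence

$$\|E\tilde H\|\le C\ell^C,\qquad E\|\tilde H\|^2\le C\ell^Cn^{1/3},\qquad\tilde H=\tilde O(n^{1/6}).\tag{18}$$

**Step 2: Evaluate the variance estimator**

Since $E^*M_i=1$, the contraction property gives $\max_i|\tilde r_i|\le C\max_i|\epsilon_i|=\tilde O(1)$. The Cauchy–Schwarz inequality gives

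$$(E^*[M_ir_i^*]-\epsilon_i)^2\le E^*[M_i(r_i^*-\epsilon_i)^2].$$

So Lemmas 1(ii) and 5(iii) imply $\sum_i(\tilde r_i-\epsilon_i)^2=\tilde O(n^{1/3})$. Since $\Sigma=E[\Omega(U)\epsilon^2]$ by A6,

$$\Sigma_n:=\frac1n\sum_i\Omega(U_i)\tilde r_i^2=\Sigma+\tilde O(n^{-1/3}).$$

The functions $h$ and $\Omega$ are Lipschitz, and $\sum_i|U_i-U_{i^+}|\le C$. Hence $E[\hat\Sigma|\mathcal F]=\Sigma_n+\tilde O(n^{-1})$. Each $V_i$ enters at most three terms of $\hat\Sigma$. The bounded differences inequality then gives $\hat\Sigma=\Sigma_n+\tilde O(n^{-1/2})$.

**Step 3: Conclusion**

Let $\Lambda=(n\Sigma_n)^{-1/2}\sum_iV_i\tilde r_i$ and $\Delta=(n\Sigma)^{-1/2}\tilde H$. Hoeffding's inequality gives $\Lambda=\tilde O(1)$. By Steps 1 and 2,

$$\tilde T_n=\Lambda+\Delta+\tilde O(n^{-1/2}).\tag{19}$$

We use the following bound of Bentkus (2005). For independent centered vectors $\zeta_i\in\mathbb R^p$ whose sum has identity variance, the error of the normal approximation over convex sets is at most $Cp^{1/4}\sum_iE\|\zeta_i\|^3$. Conditionally on $\mathcal F$, this error is $\tilde O(n^{-1/2})$ for $\Lambda$.

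Enlarging or shrinking a convex set by $\varepsilon$ changes its standard normal measure by at most $C\varepsilon$. Since $\Delta$ is $\mathcal F$-measurable, (19) gives

$$P(\tilde T_n\in\mathcal A)=E\varphi_{\mathcal A}(\Delta)+O(\ell^Cn^{-1/2}),\qquad\varphi_{\mathcal A}(z)=P(\mathcal N+z\in\mathcal A).$$

The first two derivatives of $\varphi_{\mathcal A}$ are bounded uniformly in $\mathcal A$. By (18),

$$|E\varphi_{\mathcal A}(\Delta)-\varphi_{\mathcal A}(0)|\le C(\|E\Delta\|+E\|\Delta\|^2)\le C\ell^Cn^{-1/2}.$$

This proves the first claim.

For $T_n$, replace $\tilde r_i$ by $r_i$ and $\tilde H$ by $-H$. Then (19) still holds, because $H/\sqrt n=\tilde O(n^{-1/6})$ and $\hat\Sigma-\Sigma=\tilde O(n^{-1/3})$. The bounds (18) hold for $n^{1/3}\mu-H$. Expanding $\varphi_{\mathcal A}$ around $-n^{-1/6}\Sigma^{-1/2}\mu$ proves the second claim. $\square$
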